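# Optimal Unbiased Localization from Range Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** An object is to be located from $m$ Gaussian range measurements taken at $M$ distinct sensor positions. Some known estimators are exactly unbiased, and others are asymptotically efficient. We ask whether one estimator can be both, and prove that this is possible if and only if $M/m\to0$. The obstruction is a hidden symmetry: an estimator that is unbiased on any open set remains unbiased when the true ranges of any subset of sensors are replaced by their negatives. This yields an explicit finite-sample bound above the Cramér–Rao lower bound. For known noise variance $\sigma^2$, the Fisher information of a sensor that makes $T$ measurements at distance $f$ must be multiplied by $1-t/(e^t-1)$, where $t=4Tf^2/\sigma^2$. We construct an exactly unbiased two-step estimator that attains the new bound asymptotically. This determines the Barankin bound to first order, for known and for unknown variance. When every sensor has its own unknown variance, an unbiased estimator exists if and only if the sensors that measure at least twice do not lie in a hyperplane.

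## I. Introduction

### A. Background

Time-of-arrival systems locate an object from noisy distances to sensors at known positions. Their accuracy is usually compared with the Cramér–Rao lower bound (CRLB), which is a bound for unbiased estimators. Yet the estimators known to reach it are unbiased only asymptotically.

The distinction matters when many independent position estimates are averaged, because averaging reduces variance and leaves bias unchanged. This paper determines how accurate an exactly unbiased position estimate can be.

### B. Related Works

The closest work is that of Zeng *et al.* [1]. Building on the squared-range formulation [2], they introduced the linear estimators Bias-Eli-Lin and Noise-Est-Lin. These are unbiased for every sample size, but they are not efficient. One Gauss–Newton (GN) iteration makes them asymptotically efficient and loses the guarantee of unbiasedness. The same scheme was later developed for range differences [3] and bearings [4]. Other methods reduce localization bias through expansions in the noise [5], [6].

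The least variance of an unbiased estimator at a given parameter is the Barankin bound [7]. It is seldom available in closed form; see [8] for a modern treatment. Computable lower bounds come from likelihood ratios at test points [9], possibly combined with the score [10]. Portnoy [11] showed that, in regular exponential families and under mild conditions, minimum variance unbiased estimators are asymptotically efficient. Such conclusions can fail in other settings [11], [12].

The range model is a curved exponential family with algebraic constraints. The use of such constraints to construct statistics with mean zero goes back to Wijsman [13] and to Kagan and Palamodov [14]. The algebraic geometry of noiseless ranges is studied in [15]. To our knowledge, neither the asymptotic Barankin bound of the range model nor the existence of unbiased efficient estimators in it has been determined.

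We use three standard tools: the covariance inequality of [9], [10], Stein's identity [16], and sample splitting in one-step estimation [17]. The new ingredients are test points that correspond to no position of the object, and an explicit estimator showing that these test points account for the entire first-order gap.

### C. Contributions and Organization

1. We prove that unbiasedness persists under sign changes of the ranges (Lemma 1), and derive a closed-form bound from this fact (Theorem 1).
2. We construct an exactly unbiased estimator that attains the bound asymptotically, for any numbers of measurements per sensor and for known or unknown variance (Theorem 2).
3. We show that unbiasedness and asymptotic efficiency are compatible exactly when $M/m\to0$ (Theorem 3).
4. We characterize when unbiased estimators exist under unknown heterogeneous variances (Theorem 4).

Section II states the problem. Section III gives the lower bound, and Section IV gives the estimator and the two characterizations. Section V discusses examples and Section VI concludes. The theorems are proved in the appendices.

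**Notations:** $\|\cdot\|$ is the Euclidean or operator norm, $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$, and $\preceq$ is the semidefinite order. We write $[a;b]$ for vertical stacking and $s\circ z$ for the entrywise product. The positive constants $c,C$ may change between occurrences. They depend only on the dimension and on $\mathcal A,\mathcal X,\mathcal V,\gamma$ in Assumptions 2 and 3.

## II. Unbiased Localization Problem with Range Measurements

### A. Measurement Model

Let $n\ge2$, and let $x^o\in\mathbb R^n$ be the position of the object. The sensors occupy **distinct** positions $a_1,\dots,a_M$. Sensor $i$ makes $T_i\ge1$ measurements
$$
d_{ij}=f_i(x^o)+r_{ij},\qquad f_i(x)=\|x-a_i\|,\qquad j=1,\dots,T_i. \tag{1}
$$
Put $m=\sum_iT_i$, $\bar d_i=T_i^{-1}\sum_jd_{ij}$ and $u_i(x)=(x-a_i)/f_i(x)$. Let $A\in\mathbb R^{m\times(n+1)}$ have one row $[-2a_i^\top\ \ 1]$ for each measurement $d_{ij}$.

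**Assumption 1.** The noises $r_{ij}$ are independent with law $\mathcal N(0,\sigma^2)$.

**Assumption 2.** The sensors lie in a bounded set $\mathcal A$. The object lies in a compact set $\mathcal X$ at positive distance from $\mathcal A$, and $\sigma^2$ lies in a compact interval $\mathcal V\subset(0,\infty)$. These sets are known and do not depend on $m$.

**Assumption 3.** $A^\top A\succeq\gamma mI$ for a constant $\gamma>0$.

Assumption 3 holds for large $m$ if the empirical distribution of the measurement positions converges to a law that is not concentrated on a hyperplane. This is the deployment condition of [1].

We treat two cases together.

- **Unknown variance:** the parameter is $\theta=[x;v]$, with true value $\theta^o=[x^o;\sigma^2]$. We set $\Theta=\mathcal X\times\mathcal V$ and $P=[I_n\ \ 0]$.
- **Known variance:** $v=\sigma^2$ is fixed, $\theta=x$, $\Theta=\mathcal X$ and $P=I_n$.

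Formulas are written for the first case. In the second, delete the variance coordinate from every vector and matrix indexed by $\theta$. Quantities written without an argument are evaluated at $\theta^o$ unless stated otherwise.

### B. Unbiased Estimators and the CRLB

**Definition 1.** An estimator $\hat x$ is *unbiased* if $\mathbb E_{\theta^o}\|\hat x\|^2<\infty$ and $\mathbb E_\theta\hat x=x$ for every $\theta$ in some neighborhood of $\theta^o$. The *Barankin bound* $\mathrm{BB}$ is the infimum of the mean squared error (MSE) at $\theta^o$ over such estimators.

The neighborhood may shrink arbitrarily fast with $m$. Our negative results hold under this weak requirement, while the estimators we construct are unbiased on the whole parameter space.

The Fisher information is
$$
F=\sum_{i=1}^MF_i,\qquad F_i=T_i\begin{bmatrix}u_iu_i^\top/v&0\\0&1/(2v^2)\end{bmatrix}.
$$
Since $F$ is block diagonal, $\mathrm{CRLB}=\operatorname{tr}(PF^{-1}P^\top)$ is the same in the two cases.

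### C. Problems of Interest

*What is the least MSE of an unbiased estimator for large $m$, and which estimator attains it? For which deployments is this least MSE asymptotic to the CRLB?*

## III. A Lower Bound for Unbiased Estimators

### A. Sign Changes of the Ranges

The linear estimators of [1] use only the squares $d_{ij}^2$, so their means do not change when a true range is negated. Every unbiased estimator has this property.

**Lemma 1.** *Let Assumption 1 hold and let $\hat x$ be unbiased. For $z\in\mathbb R^M$, let $h(z)$ be the mean of $\hat x$ when $d_{ij}=z_i+r_{ij}$. With $f=(f_1,\dots,f_M)$,*
$$
h(s\circ f(x))=x\qquad\text{for all }x\in\mathbb R^n,\ s\in\{-1,1\}^M. \tag{2}
$$

*Proof.* With $\Delta_i=z_i-f_i(x^o)$, a change of measure gives
$$
h(z)=\mathbb E_{\theta^o}\Big[\hat x\,\exp\Big(\sigma^{-2}\sum_{i,j}\big(\Delta_ir_{ij}-\Delta_i^2/2\big)\Big)\Big].
$$
For $z$ in a compact subset of $\mathbb C^M$, the exponential is dominated by a square-integrable variable. Hence $h$ is entire.

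Let $D_s(x)=h(s\circ f(x))-x$. This function is continuous on $\mathbb R^n$. It is real analytic on $\mathbb R^n\setminus\{a_1,\dots,a_M\}$, which is connected because $n\ge2$. Thus $D_s$ vanishes identically once it vanishes on a nonempty open set. Unbiasedness gives $D_s\equiv0$ for $s=(1,\dots,1)$.

Suppose that $D_s\equiv0$, and let $s'$ differ from $s$ only in coordinate $i$. Choose $\rho>0$ smaller than the distance from $a_i$ to every other sensor. For a unit vector $e$ and $|\tau|<\rho$, put
$$
z_i(\tau)=s_i\tau,\qquad z_k(\tau)=s_kf_k(a_i+\tau e)\quad(k\ne i).
$$
The function $h(z(\tau))-(a_i+\tau e)$ is analytic on $(-\rho,\rho)$. For $\tau>0$ it equals $D_s(a_i+\tau e)=0$, so it vanishes identically. For $\tau<0$ it equals $D_{s'}(a_i+\tau e)$.

As $e$ is arbitrary, $D_{s'}$ vanishes on a punctured ball, and hence everywhere. Changing one sign at a time proves (2). ∎

The proof moves the object through a sensor, but the conclusion constrains estimators that are required to be unbiased only far from all sensors.

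### B. The Corrected Information Matrix

Lemma 1 imposes an additional constraint for each sensor. To express its cost, define
$$
t_i=\frac{4T_if_i^2}{v},\qquad \beta_i=\frac1{e^{t_i}-1},\qquad p_i=\begin{bmatrix}u_i/v\\-f_i/v^2\end{bmatrix},\qquad b_i=-2T_if_ip_i,
$$
and
$$
G_i=F_i-\beta_ib_ib_i^\top,\qquad G=\sum_{i=1}^MG_i,\qquad \Sigma=PG^{-1}P^\top. \tag{3}
$$
Appendix A shows that $G$ is positive definite.

**Theorem 1 (Finite-sample bound).** *Under Assumptions 1–3, every unbiased estimator satisfies $\operatorname{Cov}(\hat x)\succeq\Sigma$. For known variance,*
$$
\Sigma^{-1}=\frac1{\sigma^2}\sum_{i=1}^MT_i\,\kappa(t_i)\,u_iu_i^\top,\qquad \kappa(t)=1-\frac t{e^t-1}. \tag{4}
$$
*For unknown variance, $\Sigma^{-1}$ is the matrix in (4) minus*
$$
\frac{ww^\top}{\sigma^2\big(2m-\sum_it_i^2\beta_i\big)},\qquad w=\sum_{i=1}^MT_i^{1/2}t_i^{3/2}\beta_iu_i. \tag{5}
$$

The proof is in Appendix B. It replaces the score of sensor $i$,
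$$
\ell_i=T_i\big(p_i(\bar d_i-f_i)+q\,\varepsilon_i\big),\qquad q=\begin{bmatrix}0\\1/(2v^2)\end{bmatrix},\qquad \varepsilon_i=\frac1{T_i}\sum_jd_{ij}^2-f_i^2-v,
$$
by the corrected score
$$
S_i=\ell_i-\beta_ib_ig_i=T_i\big(p_i(\bar d_i-f_i+2f_i\beta_ig_i)+q\,\varepsilon_i\big),\qquad g_i=e^{-2T_if_i\bar d_i/v}-1. \tag{6}
$$
With $S=\sum_iS_i$, it establishes for every unbiased $\hat x$ the identity
$$
\operatorname{Cov}(\hat x)-\Sigma=\operatorname{Cov}\big(\hat x-PG^{-1}S\big). \tag{7}
$$

## IV. Unbiased and Asymptotically Optimal Localization

### A. A Correction Term with Mean Zero

By (7), we need an unbiased estimator whose error is close to $PG^{-1}S$. Substituting a preliminary estimate into $S$ would introduce bias. The next lemma avoids this by writing the corrected score as an affine function of quantities that can be estimated without bias.

**Lemma 2.** *For $f\in\mathbb R$ and $\nu>0$, define*
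$$
\mathcal L_{f,\nu}Q(d)=(d^2-f^2-\nu)Q(d)-2\nu d\,Q'(d)+\nu^2Q''(d).
$$

*(a) If $d\sim\mathcal N(f,\nu)$, then $\mathbb E\,\mathcal L_{f,\nu}Q(d)=0$ for every smooth $Q$ such that $Q,Q',Q''$ grow at most exponentially.*

*(b) For $f>0$ and $\Lambda=2f/\nu$, the function*
$$
Q_{f,\nu}(d)=\int_0^\Lambda\frac{\sinh(f(\Lambda-\lambda))}{\sinh(f\Lambda)}\,e^{-\lambda d-\nu\lambda^2/2}\,\mathrm d\lambda \tag{8}
$$
*satisfies*
$$
\mathcal L_{f,\nu}Q_{f,\nu}(d)=d-f+2f\,\frac{e^{-2fd/\nu}-1}{e^{4f^2/\nu}-1}. \tag{9}
$$

*Proof.* We have $\mathcal L_{f,\nu}=(d-\nu\partial_d)^2-f^2$. Gaussian integration by parts [16] gives $\mathbb E[(d-\nu\partial_d)Q]=f\,\mathbb EQ$. Applying this twice proves (a).

For (b), write the integrand of (8) as $k(\lambda)E_\lambda$, where $E_\lambda=e^{-\lambda d-\nu\lambda^2/2}$. Then $(d-\nu\partial_d)E_\lambda=-\partial_\lambda E_\lambda$. Also $k''=f^2k$, $k(0)=1$ and $k(\Lambda)=0$. Hence
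$$
\mathcal L_{f,\nu}Q_{f,\nu}=\big[k\,\partial_\lambda E_\lambda-k'E_\lambda\big]_0^\Lambda=d-f\coth(f\Lambda)+\frac{fE_\Lambda}{\sinh(f\Lambda)}.
$$
Substituting $E_\Lambda=e^{-f\Lambda}e^{-2fd/\nu}$ and $2f\Lambda=4f^2/\nu$ gives (9). ∎

For $\nu=v/T_i$, the right side of (9) is the factor multiplying $p_i$ in (6). Part (a) holds for any $Q$, so choosing $Q$ from an inaccurate but independent estimate causes no bias.

### B. The Two-Step Estimator

Fix an integer $L\ge7$. Appendix A shows that there is a constant $m_0\ge1$ with the following property. If $m/L\ge m_0$, the measurements can be divided, using only the sensor positions, into $L$ blocks of size at most $\lceil m/L\rceil$ whose submatrices $A_l$ of $A$ satisfy
$$
A_l^\top A_l\succeq\frac{\gamma m}{2L}I. \tag{10}
$$

**Step 1 (preliminary estimates from six blocks).** For $l=1,\dots,6$, let $y_l$ collect the values $d_{ij}^2-\|a_i\|^2$ in block $l$. Compute the Noise-Est-Lin estimate of [1],
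$$
[\xi_l;\omega_l]=(A_l^\top A_l)^{-1}A_l^\top y_l,
$$
whose mean is $[x;\|x\|^2+v]$. For $k=1,2,3$, put
$$
x_k=\tfrac12(\xi_{2k-1}+\xi_{2k}),\qquad v_k=\tfrac12(\omega_{2k-1}+\omega_{2k})-\xi_{2k-1}^\top\xi_{2k}.
$$
If the variance is known, take $v_k=\sigma^2$ instead. The three estimates $\theta_k=[x_k;v_k]$ are independent and unbiased.

Let $\tilde\theta$ be a measurably chosen nearest point of $\Theta$ to $\theta_3$. Set
$$
\bar\theta=\tfrac12(\theta_1+\theta_2),\qquad \hat\eta_i=\big[(x_1-a_i)^\top(x_2-a_i);\ \tfrac12(v_1+v_2);\ v_1v_2\big].
$$
Then $\hat\eta_i$ is unbiased for $\eta_i(\theta)=[f_i^2;v;v^2]$.

**Step 2 (correction from the remaining measurements).** Let $T$, $\bar d$ and $\overline{d^2}$ be the number, mean and mean square of the measurements of sensor $i$ not used in Step 1. For $\vartheta\in\Theta$ and $\alpha\in\mathbb R^3$, define
$$
\begin{aligned}
Z_i(\vartheta,\alpha)={}&Tp_i\Big[\Big(\bar d^{\,2}-\alpha_1-\frac{\alpha_2}T\Big)Q(\bar d)-\frac{2\alpha_2}T\,\bar d\,Q'(\bar d)+\frac{\alpha_3}{T^2}Q''(\bar d)\Big]\\
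&+Tq\,\big(\overline{d^2}-\alpha_1-\alpha_2\big).
\end{aligned} \tag{11}
$$
Here $Q=Q_{f_i,v/T}$ if $1\le T\le L$, and $Q\equiv1/(2f_i)$ if $T>L$. The quantities $p_i,q,f_i,v$ are evaluated at $\vartheta$. We set $Z_i=0$ if $T=0$. The estimator is
$$
\hat\theta^{\rm U}=\bar\theta+G(\tilde\theta)^{-1}\sum_{i=1}^MZ_i(\tilde\theta,\hat\eta_i),\qquad \hat x^{\rm U}=P\hat\theta^{\rm U}. \tag{12}
$$
Its main computations are six linear least squares problems and at most three scalar integrals per sensor.

**Theorem 2 (Attainment).** *Let Assumptions 1–3 hold and let $7\le L\le m/m_0$. Then $\mathbb E_\theta\hat x^{\rm U}=x$ for every $x\in\mathbb R^n$ and, when the variance is unknown, every $v>0$. With $K=\min\{L,\max_iT_i\}$, uniformly over $\theta^o\in\Theta$,*
$$
0\preceq\operatorname{Cov}(\hat x^{\rm U})-\Sigma\preceq\frac Cm\Big(\frac1L+\frac{e^{CK}L^2}m\Big)I. \tag{13}
$$
*In particular, choosing $L$ of order $\sqrt{\log m}$ gives $\operatorname{Cov}(\hat x^{\rm U})=\Sigma+o(1/m)$, and therefore*
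$$
\mathrm{BB}=(1+o(1))\operatorname{tr}\Sigma. \tag{14}
$$
*If the $T_i$ are bounded, choosing $L$ of order $m^{1/3}$ gives $\operatorname{Cov}(\hat x^{\rm U})=\Sigma+O(m^{-4/3})$.*

The proof is in Appendix C.

### C. Compatibility of Unbiasedness and Efficiency

**Theorem 3.** *Consider a sequence of deployments satisfying Assumptions 1–3, with $m\to\infty$ and with known or unknown variance. There are unbiased estimators $\hat x_m$ such that*
$$
\frac{\mathbb E\|\hat x_m-x^o\|^2}{\mathrm{CRLB}}\longrightarrow1
$$
*if and only if $M/m\to0$. In that case, (12) with $L$ of order $\sqrt{\log m}$ has this property uniformly on $\Theta$.*

The proof is in Appendix D.

**Remark 1.** Theorem 3 separates the two deployments in [1, Examples 1 and 2]. With finitely many sensors measuring repeatedly, an unbiased efficient estimator exists. With positions drawn independently from a nonatomic law and one measurement at each, none exists. The least squares and GN estimators of [1] have the Cramér–Rao asymptotic covariance in both cases. In the second case, this covariance is strictly smaller than any unbiased estimator can achieve.

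### D. Heterogeneous Noise Variances

Suppose now that the Gaussian noise of sensor $i$ has its own unknown variance $v_i>0$. Definition 1 then applies with $\theta=(x,v_1,\dots,v_M)$. In [1], this case is handled by estimating each variance from repeated measurements. For unbiased localization, repetition is necessary even if no variance is to be estimated.

**Theorem 4.** *With unknown heterogeneous variances, an unbiased estimator of $x$ exists if and only if the set $\{a_i:T_i\ge2\}$ is not contained in a hyperplane.*

The proof is in Appendix E. In the plane, three noncollinear sensors measuring twice suffice, whereas no number of sensors measuring once does.

## V. Examples and Discussions

**Example 1 (Many sensors).** Let $T_i=1$, let the variance be known, and let the empirical distribution of the sensors converge to $\mu$. Under Assumptions 1–3, (4) and (14) give
$$
\lim_{m\to\infty}m\,\mathrm{BB}=\sigma^2\operatorname{tr}\left[\left(\int\kappa\Big(\frac{4\|x^o-a\|^2}{\sigma^2}\Big)\frac{(x^o-a)(x^o-a)^\top}{\|x^o-a\|^2}\,\mathrm d\mu(a)\right)^{-1}\right].
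$$
Since $\kappa(t)\sim t/2$ as $t\to0$, this limit grows like $\sigma^4$ for large noise, while the CRLB grows like $\sigma^2$. The relative cost of unbiasedness is therefore unbounded.

**Example 2 (A ring of sensors).** In the plane, place $M\ge3$ equally spaced sensors on a circle of radius $\rho$ centered at $x^o$, with $T_i=1$. Put $t=4\rho^2/\sigma^2$. Here $w=0$, so $\operatorname{tr}\Sigma/\mathrm{CRLB}=1/\kappa(t)$ whether or not the variance is known. The finite-sample MSE formula of [1] gives the ratio $1+2/t$ for Noise-Est-Lin. The table evaluates these two formulas.

| $\rho/\sigma$ | 1/4 | 1/2 | 1 | 2 |
|---|---|---|---|---|
| Best unbiased MSE / CRLB, as $M\to\infty$ | 8.35 | 2.39 | 1.081 | 1.000002 |
| Noise-Est-Lin MSE / CRLB | 9 | 3 | 1.5 | 1.125 |

The loss is substantial only when the noise is comparable with the ranges. In the noisiest cases, the linear estimator is already close to optimal among unbiased estimators. For small noise, the unavoidable loss decays exponentially in $\rho^2/\sigma^2$, while the loss of the linear estimator decays only like $\sigma^2/\rho^2$.

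**Example 3 (Small displacements).** Let a fixed set of sensors each measure $T$ times, with $T\to\infty$. Then $\mathrm{BB}/\mathrm{CRLB}\to1$. Now take each measurement from its own known position, arbitrarily close to the original one. The CRLB changes arbitrarily little, but $t_i$ falls from $4Tf_i^2/\sigma^2$ to about $4f_i^2/\sigma^2$. The ratio $\mathrm{BB}/\mathrm{CRLB}$ then stays bounded away from one, however small the displacements are.

## VI. Conclusions

For Gaussian range measurements, the first-order accuracy of exactly unbiased localization is governed by the matrix $G$ in (3). It is obtained from the Fisher information by subtracting one rank-one term for each distinct sensor position. The resulting bound holds for every sample size and is attained asymptotically by an explicit two-step estimator. It agrees asymptotically with the CRLB exactly when the average number of measurements per position tends to infinity.

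## Appendix A: Auxiliary Estimates

*Bounds on $G$.* On $\Theta$, the quantities $f_i$ and $v$ stay in fixed compact subintervals of $(0,\infty)$. Thus $cT_i\le t_i\le CT_i$. The map $\vartheta\mapsto(u_i,f_i,v)$ is Lipschitz on $\Theta$, uniformly in $i$. The function $T^2/(e^{T\tau}-1)$ and its derivative in $\tau$ are bounded over $T\ge1$ and $\tau\ge c$. Consequently, on $\Theta$,
$$
\beta_i\|b_i\|^2\le C,\qquad \|G(\vartheta)-G(\vartheta')\|\le Cm\|\vartheta-\vartheta'\|. \tag{15}
$$

For $y=[y_1;y_2]$ with $y_1\in\mathbb R^n$,
$$
b_i^\top y=-\sqrt{t_i}\,\sqrt{\frac{T_i}v}\,u_i^\top y_1+\frac{t_i}{\sqrt{2T_i}}\sqrt{\frac{T_i}{2v^2}}\,y_2.
$$
By the Cauchy–Schwarz inequality, $b_ib_i^\top\preceq(t_i+t_i^2/2)F_i$. Therefore
$$
G_i\succeq\frac{e^{t_i}-1-t_i-t_i^2/2}{e^{t_i}-1}\,F_i\succeq cF_i.
$$
For a unit vector $e\in\mathbb R^n$, Assumption 3 gives
$$
\sum_iT_i(e^\top u_i)^2\ge c\sum_iT_i\big(e^\top(x-a_i)\big)^2=c\,\big\|A[e/2;\,e^\top x]\big\|^2\ge cm.
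$$
Hence, throughout $\Theta$,
$$
cmI\preceq G\preceq F\preceq CmI. \tag{16}
$$

*Construction of the blocks.* Partition $\mathcal A$ into $N_\delta$ cells of diameter at most $\delta$. List the measurements cell by cell, and deal them cyclically into $L\le m$ blocks. Each block receives a fraction $1/L$ of the measurements in each cell, up to an error of one measurement.

The map $a\mapsto[-2a;1][-2a;1]^\top$ is bounded and Lipschitz on $\mathcal A$. Replacing each position by a representative of its cell gives
$$
\|A_l^\top A_l-A^\top A/L\|\le C(\delta m/L+N_\delta).
$$
Choose $\delta$ with $C\delta\le\gamma/4$, and then $m_0\ge\max\{1,4CN_\delta/\gamma\}$. This proves (10).

## Appendix B: Proof of Theorem 1

The variable $1+g_i$ is the likelihood ratio for changing the mean of the measurements of sensor $i$ from $f_i$ to $-f_i$. Gaussian integration gives
$$
\mathbb Eg_i=0,\qquad \mathbb Eg_i^2=e^{t_i}-1,\qquad \mathbb E[g_i\ell_i]=\begin{bmatrix}-2T_if_iu_i/v\\2T_if_i^2/v^2\end{bmatrix}=b_i.
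$$
The last expectation is simply the mean of $\ell_i$ under the changed law. Thus the $S_i$ are independent and centered, and
$$
\mathbb E[S_iS_i^\top]=\mathbb E[S_i\ell_i^\top]=G_i,\qquad \|S_i-\ell_i\|_2^2=\beta_i\|b_i\|^2. \tag{17}
$$

Let $\hat x$ be unbiased. The Gaussian likelihood ratio is differentiable in $L^2$ at $\theta^o$, so differentiating $\mathbb E_\theta\hat x=x$ gives $\mathbb E[\hat x\sum_i\ell_i^\top]=P$. Lemma 1, with only sign $i$ changed, gives $\mathbb E[\hat x(1+g_i)]=x^o$. Hence $\mathbb E[\hat xg_i]=0$ for every $i$.

It follows that $\mathbb E[\hat xS^\top]=P$. Since $\operatorname{Cov}(S)=G$, expanding the right side of (7) proves that identity and the bound.

For known variance, $b_ib_i^\top=t_iT_iu_iu_i^\top/v$, which gives (4). For unknown variance, the upper left block of $G$ is the matrix in (4). The off-diagonal block is $w/(2v^{3/2})$, and the last diagonal entry is $(2m-\sum_it_i^2\beta_i)/(4v^2)$. Taking the Schur complement gives (5). ∎

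## Appendix C: Proof of Theorem 2

In this appendix $\theta=[x;v]$ denotes the true parameter, and $\eta_i=\eta_i(\theta)$. We repeatedly use the mutual independence of $\tilde\theta$, the pair $(\theta_1,\theta_2)$, and the measurements of Step 2.

### 1) Unbiasedness

In this part $\theta$ need not lie in $\Theta$. The function $Z_i(\vartheta,\alpha)$ is affine in $\alpha$. Its coefficients grow at most exponentially in the data, uniformly over $\vartheta\in\Theta$. The estimates $\bar\theta$ and $\hat\eta_i$ are polynomials in the data. Hence (12) has finite moments of all orders.

Averaging $Z_i(\tilde\theta,\hat\eta_i)$ over $(\theta_1,\theta_2)$ replaces $\hat\eta_i$ by $\eta_i$. The square bracket in (11) then becomes $\mathcal L_{f_i(x),v/T}Q(\bar d)$, with the true parameter in the operator. By Lemma 2(a) and $\mathbb E\,\overline{d^2}=f_i(x)^2+v$,
$$
\mathbb E_\theta Z_i(\vartheta,\eta_i(\theta))=0\qquad\text{for all }\theta\text{ and all }\vartheta\in\Theta. \tag{18}
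$$
Conditioning on $\tilde\theta$ gives $\mathbb E_\theta\hat\theta^{\rm U}=\mathbb E_\theta\bar\theta=\theta$.

### 2) Errors of the first step

From now on let $\theta\in\Theta$, and put $\epsilon=\sqrt{L/m}\le1$. The entries of $y_l$ are independent, with variances $4f_i^2v+2v^2\le C$. By (10), each $[\xi_l;\omega_l]$ has $L^2$ error at most $C\epsilon$.

The error of $v_k$ is a bounded linear combination of these errors, minus the inner product of two independent ones. Also $\|\tilde\theta-\theta\|\le2\|\theta_3-\theta\|$. Therefore
$$
\|\theta_k-\theta\|_2+\|\bar\theta-\theta\|_2+\|\tilde\theta-\theta\|_2\le C\epsilon.
$$
Let $J_i$ be the Jacobian of $\eta_i(\cdot)$ at $\theta$, so $\|J_i\|\le C$. Expanding the products in $\hat\eta_i$ gives
$$
\hat\eta_i-\eta_i=J_i(\bar\theta-\theta)+\zeta,\qquad \zeta=\big[(x_1-x)^\top(x_2-x);\ 0;\ (v_1-v)(v_2-v)\big]. \tag{19}
$$
By independence, $\|\zeta\|_2\le C\epsilon^2$.

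Let $\ell_i^*,S_i^*,F_i^*,G_i^*$ be the quantities $\ell_i,S_i,F_i,G_i$ formed from the measurements of Step 2 only. They are zero if sensor $i$ has no such measurements. Put $S^*=\sum_iS_i^*$ and $G^*=\sum_iG_i^*$.

Step 1 uses at most $12m/L$ measurements, and so affects at most that many sensors. By (15), (17) and independence across sensors,
$$
\|G-G^*\|\le Cm/L,\qquad \|S-S^*\|_2\le C\sqrt{m/L}. \tag{20}
$$

### 3) Estimates for one sensor

Write
$$
Z_i(\vartheta,\alpha)=Z_i(\vartheta,\eta_i)+W_i(\vartheta)(\alpha-\eta_i).
$$
Let $T\ge1$ be the number of measurements of sensor $i$ in Step 2. Put $\chi_i=1$ if $T>L$ and $\chi_i=0$ otherwise, so that $\sum_i\chi_i\le m/L$. Let $\Gamma$ denote a quantity of the form $Ce^{CK}$. We claim that, for $\vartheta\in\Theta$,
$$
\begin{gathered}
\|Z_i(\vartheta,\eta_i)-Z_i(\theta,\eta_i)\|_2\le\Gamma\sqrt T\,\|\vartheta-\theta\|,\qquad \|W_i(\vartheta)\|_2\le\Gamma T,\\
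\|W_i(\vartheta)-W_i(\theta)\|_2\le\Gamma T\,\|\vartheta-\theta\|,\qquad \|W_i(\theta)-\mathbb EW_i(\theta)\|_2\le\Gamma,
\end{gathered} \tag{21}
$$
and
$$
\|Z_i(\theta,\eta_i)-S_i^*\|_2\le C\chi_i,\qquad \|\mathbb EW_i(\theta)J_i+G_i^*\|\le C\chi_i. \tag{22}
$$
Differentiating (18) in $\theta$ with $\vartheta$ fixed, and then setting $\vartheta=\theta$, gives
$$
\mathbb EW_i(\theta)J_i=-\mathbb E\big[Z_i(\theta,\eta_i)\,\ell_i^{*\top}\big]. \tag{23}
$$

*Case $T\le L$.* Here $T\le K$. Substituting $\lambda=\Lambda\tau$ in (8) gives
$$
Q_{f,v/T}(d)=\frac{2Tf}v\int_0^1\frac{\sinh(2T(1-\tau)f^2/v)}{\sinh(2Tf^2/v)}\,e^{-2T(\tau fd+\tau^2f^2)/v}\,\mathrm d\tau.
$$
On the relevant compact range of $(f,v)$, the functions $Q,Q',Q''$ and their first derivatives in $f$ and $v$ are therefore bounded by $Ce^{CT(1+|d|)}$. Since $\bar d\sim\mathcal N(f_i,v/T)$, for every fixed $a>0$ we have
$$
\mathbb Ee^{aT|\bar d|}\le2e^{T(af_i+a^2v/2)}.
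$$
These bounds and the mean value theorem give (21).

Lemma 2(b) and (6) give $Z_i(\theta,\eta_i)=S_i^*$. Then (23) and (17) give $\mathbb EW_i(\theta)J_i=-G_i^*$. This proves (22).

*Case $T>L$.* Now
$$
Z_i(\vartheta,\alpha)=\frac{Tp_i}{2f_i}\Big(\bar d^{\,2}-\alpha_1-\frac{\alpha_2}T\Big)+Tq\big(\overline{d^2}-\alpha_1-\alpha_2\big),
$$
where $p_i/f_i$ and $q$ are bounded Lipschitz functions of $\vartheta$. At $\alpha=\eta_i$, both parentheses have $L^2$ norm at most $C/\sqrt T$. The matrix $W_i(\vartheta)$ is deterministic. This proves (21).

At $\vartheta=\theta$,
$$
Z_i(\theta,\eta_i)-\ell_i^*=\frac{p_i}{2f_i}\big(T(\bar d-f_i)^2-v\big).
$$
The scalar $T(\bar d-f_i)^2-v$ is centered with variance $2v^2$, and its covariance with $\ell_i^*$ is $[0;1]$. Using (23), we obtain
$$
\|Z_i(\theta,\eta_i)-\ell_i^*\|_2\le C,\qquad \|\mathbb EW_i(\theta)J_i+F_i^*\|\le C.
$$
By (15) and (17), replacing $\ell_i^*,F_i^*$ by $S_i^*,G_i^*$ changes these bounds by at most a constant. This proves (22).

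### 4) Summation over the sensors

Given $\tilde\theta$, the variables $Z_i(\tilde\theta,\eta_i)-S_i^*$ are independent, and they are centered by (18). The matrices $W_i(\theta)-\mathbb EW_i(\theta)$ are also independent and centered. Hence (20)–(22) yield
$$
\begin{aligned}
\Big\|\sum_iZ_i(\tilde\theta,\eta_i)-S^*\Big\|_2&\le\Gamma\sqrt m\,\epsilon+C\sqrt{m/L},\\
\Big\|\sum_iW_i(\tilde\theta)J_i+G\Big\|_2&\le\Gamma(m\epsilon+\sqrt m)+Cm/L,\\
\Big\|\sum_iW_i(\tilde\theta)\Big\|_2&\le\Gamma m.
\end{aligned}
$$
The last two matrices are independent of $(\bar\theta,\zeta)$. Together with (19), this gives
$$
\sum_iZ_i(\tilde\theta,\hat\eta_i)=S^*-G(\bar\theta-\theta)+R,\qquad \|R\|_2\le\Gamma L+C\sqrt{m/L}.
$$
Writing $\tilde G=G(\tilde\theta)$ and substituting into (12), we obtain
$$
\begin{aligned}
\hat\theta^{\rm U}-\theta-G^{-1}S={}&\tilde G^{-1}(\tilde G-G)(\bar\theta-\theta)+\tilde G^{-1}R\\
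&+(\tilde G^{-1}-G^{-1})S^*+G^{-1}(S^*-S).
\end{aligned}
$$
By (15), (16), (20) and independence, the four terms have $L^2$ norms at most
$$
\frac{CL}m,\qquad \frac{\Gamma L}m+\frac C{\sqrt{mL}},\qquad \frac{C\sqrt L}m,\qquad \frac C{\sqrt{mL}},
$$
respectively. Squaring their sum and applying (7) proves (13).

For $L$ of order $\sqrt{\log m}$ we have $e^{CK}L^2/m\to0$. Since $\operatorname{tr}\Sigma\ge c/m$ by (16), Theorem 1 then gives (14). For bounded $T_i$, the factor $e^{CK}$ is bounded, and the last assertion follows from (13). ∎

## Appendix D: Proof of Theorem 3

Put $D=F-G=\sum_i\beta_ib_ib_i^\top$. By (15) and (16), $\|D\|\le CM$, the CRLB is of order $1/m$, and
$$
\|G^{-1}-F^{-1}\|\le CM/m^2.
$$
If $M/m\to0$, Theorem 2 therefore shows that $\hat x^{\rm U}$ is asymptotically efficient, uniformly on $\Theta$.

Conversely, suppose that $M\ge\delta m$ along a subsequence, for some $\delta>0$. An estimator that is unbiased for unknown variance is also unbiased for known variance, so it suffices to treat the latter case.

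At least $M/2$ sensors have $T_i\le2/\delta$. For these sensors $t_i\le C/\delta$, and so
$$
\operatorname{tr}D=\sigma^{-2}\sum_iT_it_i\beta_i\ge c_\delta m
$$
for some $c_\delta>0$. Moreover,
$$
G^{-1}-F^{-1}=F^{-1}DF^{-1}+F^{-1}DG^{-1}DF^{-1}\succeq F^{-1}DF^{-1}.
$$
By (16), $\operatorname{tr}\Sigma-\mathrm{CRLB}\ge c\,c_\delta/m$. Theorem 1 then keeps the ratio of the MSE to the CRLB bounded away from one along the subsequence. ∎

## Appendix E: Proof of Theorem 4

*Sufficiency.* Choose $n+1$ affinely independent sensors with $T_i\ge2$. For each of them, whatever the variances,
$$
\mathbb E\big[d_{i1}d_{i2}-\|a_i\|^2\big]=-2a_i^\top x+\|x\|^2.
$$
The matrix with rows $[-2a_i^\top\ \ 1]$ is invertible. Applying its inverse to these $n+1$ statistics and keeping the first $n$ coordinates gives an unbiased estimator.

*Necessity.* Suppose that a hyperplane contains every sensor with $T_i\ge2$, and that $\hat x$ is unbiased. Let $h(z,\mathbf v)$ be its mean when the measurements of sensor $i$ have mean $z_i$ and variance $v_i$.

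For $\mathbf v$ close to its true value $\mathbf v^o$ and $z$ in a compact subset of $\mathbb C^M$, the likelihood ratio and each of its derivatives are dominated by square-integrable variables. Thus $h$ is smooth, and it is entire in $z$. The continuation argument in Lemma 1 applies for each such $\mathbf v$ and gives
$$
h(s\circ f(x),\mathbf v)=x\qquad\text{for all }x\in\mathbb R^n,\ s\in\{-1,1\}^M. \tag{24}
$$

Number the sensors with $T_i=1$ as $1,\dots,N$. Choose points $x\ne x'$ that are mirror images in the hyperplane, so that $f_i(x)=f_i(x')$ for $i>N$. If $N=0$, this already contradicts (24). Otherwise define, for $z\in\mathbb C^N$,
$$
\bar h(z,\mathbf v)=2^{-N}\sum_{s\in\{-1,1\}^N}h\big((s\circ z,f_{N+1}(x),\dots,f_M(x)),\mathbf v\big).
$$
This function is even in each coordinate of $z$. Put $y=(f_i(x))_{i\le N}$ and $y'=(f_i(x'))_{i\le N}$. By (24), $\bar h(y,\mathbf v)=x$ and $\bar h(y',\mathbf v)=x'$ for all $\mathbf v$ near $\mathbf v^o$.

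Each sensor $i\le N$ makes a single measurement, so the heat equation for the Gaussian density gives $\partial_{v_i}\bar h=\frac12\partial_{z_i}^2\bar h$. Hence $\partial_z^{2k}\bar h(\cdot,\mathbf v^o)$ vanishes at both $y$ and $y'$ for every nonzero multi-index $k$.

Averaging a Taylor series over all sign changes of the increment retains only the terms with even multi-indices. Since $\bar h(\cdot,\mathbf v^o)$ is entire,
$$
2^{-N}\sum_s\bar h(y+s\circ y',\mathbf v^o)=x,\qquad 2^{-N}\sum_s\bar h(y'+s\circ y,\mathbf v^o)=x'.
$$
But $s\circ(y+s\circ y')=y'+s\circ y$, so by evenness the two sums agree term by term. Thus $x=x'$, a contradiction. ∎
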